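# Fisher-Rao Distance, Width, and Depth of Rectified Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher-Rao norm measures how far a rectified network is from the origin. We ask how far two networks are from each other. For one hidden layer and Gaussian inputs, we prove that two networks of width $k$, given $s$ spare neurons with $10\le s\le k$, have Fisher-Rao distance at most $C(k/s)^6$ times the $L^2$ distance between their functions. The constant $C$ is absolute, and nothing is assumed about the dimension or the weights. Any fixed fraction of spare neurons therefore makes the two distances equivalent, uniformly in the width. With two hidden layers this fails: two networks that compute the same function can remain at positive distance up to width $2k-O(\sqrt k)$, although width $2k$ always suffices. The upper bound comes from a dimension-free structural lemma on cancellation between rectified neurons.

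## 1 Introduction

Liang, Poggio, Rakhlin and Stokes [12] studied the parameter space of a rectified network through its Fisher-Rao metric. In regression, their Fisher-Rao norm is a multiple of the $L^2$ norm of the function computed, and they read it as an approximate geodesic distance from the origin. A metric also assigns a distance to every pair of networks, which raises two questions: (1) Is this distance zero when the networks compute the same function? (2) Is it comparable to the distance between their functions?

Both answers are yes if the width is doubled, since the networks can then sit side by side. In a narrower architecture, a path must give up neurons of the first network before it has acquired all those of the second. A single neuron can be arbitrarily large compared with the difference of the two functions. Nor can one simply match neurons, because close functions need not have close parameters [2, 15].

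We show that doubling is nevertheless unnecessary for one hidden layer and Gaussian inputs. Ten spare neurons make the distances comparable up to a polynomial in the width, and one percent of spare neurons makes them comparable up to an absolute constant. If we add a second hidden layer, or allow arbitrary input distributions, doubling becomes asymptotically necessary even for question (1).

The closest metric result we know concerns linear networks: the intrinsic and Euclidean distances on matrices of bounded rank are equivalent [10]. For nonlinear networks, earlier work asks whether paths of low loss exist. One extra neuron per layer connects a network to its permuted copies [17]. Shallow networks with norm penalties have additive loss barriers that decay with width [1, 7]. Other results assume dropout stability [11] or a layer as wide as the sample [14]. Lin, Li and Wu [13] study the Euclidean length, in parameter space, of paths of global minimizers. None of these bounds the length of a path by the distance between its end functions. On the negative side, Kuditipudi et al. [11] construct data with disconnected global minimizers. Our examples determine, to first order, how much spare width two given networks may need.

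Section 2 states the structural lemma, Section 3 defines the distance, and Section 4 gives the main theorems. Proofs are in the Appendix.

## 2 Geometry of Shallow Rectified Networks

**Definition 1.** Let $\sigma(z)=\max\{0,z\}$. A network with $L$ hidden layers computes
$$f_\theta(x)=\sigma(\cdots\sigma(\sigma(x^TW^0)W^1)\cdots)W^L\in\mathbb R,\qquad x\in\mathbb R^p .$$
It has width $k$ if every hidden layer has $k$ units. We regard it as a network of any larger width by padding with zero weights.

As in [12], there are no biases. The input $X$ has a finite second moment, and $\|f\|^2=\mathbb E f(X)^2$. Euclidean norms of vectors and tensors are written $|\cdot|$. The letter $C$ and the relation $\asymp$ involve only absolute constants.

In this section $L=1$ and $X\sim N(0,I_p)$. A *measure* is a finitely supported signed measure on the unit sphere $S\subset\mathbb R^p$. A *line* is a pair $\{w,-w\}\subset S$, and a measure is *even* if it is invariant under $w\mapsto-w$. Put $F\mu(x)=\int\sigma(w\cdot x)\,d\mu(w)$. A network $f_\theta=\sum_ja_j\sigma(w_j\cdot x)$ splits into orthogonal even and odd parts,
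$$f_\theta=F\mu_\theta+v_\theta\cdot x,\qquad \mu_\theta=\sum_{j:\,w_j\ne0}\frac{a_j|w_j|}2\big(\delta_{w_j/|w_j|}+\delta_{-w_j/|w_j|}\big),\qquad v_\theta=\frac12\sum_ja_jw_j .$$

Expand $(1-z)^{3/2}=\sum_nq_nz^n$. Here $q_0=1$, $q_1=-3/2$, $q_n>0$ for $n\ge2$, and $|q_n|\asymp(n+1)^{-5/2}$. Define
$$m_n(\mu)=\int w^{\otimes n}d\mu,\qquad \|\mu\|_*^2=\sum_{n\ge0}|q_n|\,|m_n(\mu)|^2 .$$
For unit vectors with $w\cdot w'=z$, the arc-cosine formula [3] gives
$$\mathbb E|w\cdot X||w'\cdot X|=\frac2\pi\big(\sqrt{1-z^2}+z\arcsin z\big)=\frac2\pi\sum_{n\ge0}\frac{\binom{2n}n}{4^n(2n-1)^2}z^{2n}.$$
These coefficients are also of order $(n+1)^{-5/2}$. The odd moments of an even measure vanish, so
$$\|F\mu\|\asymp\|\mu\|_*\qquad\text{for even }\mu. \tag{2.1}$$

A network of small norm can have large parts. The function $\sigma(x_1+\epsilon x_2)-2\sigma(x_1)+\sigma(x_1-\epsilon x_2)$ has norm of order $\epsilon^{3/2}$, while each of its nontrivial partial sums has norm of order one. The following lemma says that such cancellation survives a random cut, provided that the cut is smoothed and two neurons are added.

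Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$.

**Lemma 2.1 (Structure in Cancellation).** *Let $\rho$ be a measure, $c\in S$, $0<\tau\le1$ and $g\sim N(0,I_p)$. Define $\phi_{g,c}(c)=0$ and*
$$\phi_{g,c}(w)=\phi\Big(\frac{g\cdot(w-c)}{\tau|w-c|}\Big),\qquad w\ne c .$$
*Then*
$$\mathbb E_g\inf_\nu\|\phi_{g,c}\,\rho+\nu\|_*^2\le C\tau^{-5}\|\rho\|_*^2,$$
*where $\nu$ ranges over measures supported on $c$ and at most one further point.*

**Remark 2.1.** The smoothing becomes sharper near $c$. As a result, each $w\ne c$ satisfies $\phi_{g,c}(w)=\mathbf 1\{g\cdot w>g\cdot c\}$ with probability at least $1-\tau$, however close it is to $c$. This is why we need no separation between neurons.

For a single $g$, the half-spaces belonging to different points $c$ are nested. This gives an order in which neurons can be exchanged.

**Corollary 2.1 (Small Partial Sums).** *Let $\rho$ be an even measure supported within $m$ given lines, and let $1\le B\le m$ be an integer. The lines can be ordered so that the following holds, where $\rho_{\le i}$ is the restriction of $\rho$ to the first $i$ lines. There are a set $I\subset\{0,\dots,m\}$ containing $0$ and $m$, and even measures $(\rho_i)_{i\in I}$ with $\rho_0=0$ and $\rho_m=\rho$, such that:*

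1. *consecutive elements of $I$ differ by at most $2B-1$;*
2. *each $\rho_i-\rho_{\le i}$ is supported on at most $B+1$ lines;*
3. *$\sum_{i\in I}\|F\rho_i\|\le C(m/B)^6\|F\rho\|$.*

## 3 Fisher-Rao Distance and Geometry

### 3.1 Definition and invariance

We use the regression metric of [12], which arises from the absolute loss or from Gaussian noise of unit variance:
$$\mathbf I(\theta)=\mathbb E\big[\nabla_\theta f_\theta(X)\otimes\nabla_\theta f_\theta(X)\big],\qquad\sigma'(0)=0 .$$
By Theorem 3.1 of [12], the Fisher-Rao norm $\|\theta\|_{\rm fr}=\langle\theta,\mathbf I(\theta)\theta\rangle^{1/2}$ equals $(L+1)\|f_\theta\|$.

**Definition 2.** The Fisher-Rao distance $d_K(\theta,\theta')$ is the infimum of the length $\int_0^1\langle\dot\theta_t,\mathbf I(\theta_t)\dot\theta_t\rangle^{1/2}dt$ over piecewise $C^1$ paths from $\theta$ to $\theta'$ among networks of width $K$.

For each $x$ the chain rule holds at almost every $t$, so the length is $\int_0^1\|\partial_tf_{\theta_t}\|\,dt$. It is therefore at least $\sup_t\|f_{\theta_t}-f_\theta\|$. Nodewise rescalings have length zero.

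**Remark 3.1.** Without spare neurons, even permutations can have positive length. Take $X\sim N(0,I_k)$ with $k\ge2$, let $f=\sigma(x_1)-\sum_{j\ge2}\sigma(x_j)$, and swap the first two units. Along any path of width $k$, the first output weight must vanish at some time. The network is then constant along some direction. Such functions form a closed subset of $L^2$, by compactness of the set of directions, and $f$ is not among them.

### 3.2 Two exact formulas

The following is essentially the content of Lemmas 4.1 and 4.2 of [12], on star shape and on convexity after widening.

**Proposition 3.1 (Origin and Doubling).** *For every depth and input distribution, networks of width $k$ satisfy*
$$d_k(0,\theta)=\frac{\|\theta\|_{\rm fr}}{L+1},\qquad d_{2k}(\theta,\theta')=\|f_\theta-f_{\theta'}\| .$$

It remains to understand the widths between $k$ and $2k$.

## 4 Distance Comparison and Depth

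### 4.1 Distance comparison

**Theorem 4.1 (Shallow Rectified Networks).** *Let $L=1$ and $X\sim N(0,I_p)$. Let $\theta,\theta'$ be any networks of width $k$, and let $10\le s\le k$. Then*
$$\|f_\theta-f_{\theta'}\|\le d_{k+s}(\theta,\theta')\le C\Big(\frac ks\Big)^6\|f_\theta-f_{\theta'}\| ,$$
*and some path has length at most the right-hand side.*

**Remark 4.1.** By homogeneity and a linear change of variables, the theorem holds with the same constant for $X=AZ$, where $A$ is invertible and $Z$ is rotation invariant. If the law of $X$ has density between $c_1$ and $c_2$ with respect to such a law, the constant is multiplied by $\sqrt{c_2/c_1}$.

The triangle inequality turns the theorem into a bound on loss barriers. It has no additive term, so it remains informative at arbitrarily small excess risk.

**Corollary 4.1 (Relative Barriers).** *Along the path of Theorem 4.1, every target $f^*\in L^2$ satisfies*
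$$\|f_{\theta_t}-f^*\|\le C(k/s)^6\max\{\|f_\theta-f^*\|,\|f_{\theta'}-f^*\|\}.$$

### 4.2 Obstructions

Neither the restriction on depth nor that on the inputs can be dropped.

**Theorem 4.2 (Doubling Is Necessary).** *For all sufficiently large $k$, in each of the following settings there are networks $\theta,\theta'$ of width $k$ such that $\|f_\theta-f_{\theta'}\|=0$, but $d_K(\theta,\theta')>0$ whenever $k\le K\le2k-C\sqrt k$.*

*(a) Two hidden layers, with $X\sim N(0,I_3)$.*

*(b) One hidden layer, with a suitable distribution on $\mathbb R^4$ depending on $k$.*

**Remark 4.2.** By Proposition 3.1, the leading term $2k$ is optimal. In (a) the distance stays positive even if the second layer is given any finite number of further units.

In both examples the function is singular at points of a grid, and each such point must lie on a first-layer hyperplane. One network covers the grid by rows and the other by columns. To pass between them, a network must at some time hold almost all the rows and almost all the columns. This is a geometric form of vertex cover reconfiguration [9]. Part (a) also uses the known fact that second-layer creases bend only where they meet first-layer hyperplanes [16].

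## 5 Further Discussion

The Fisher-Rao norm has the same form at every depth, whereas the Fisher-Rao distance distinguishes one hidden layer from two. With Gaussian inputs, comparison with the $L^2$ distance requires only a widening factor arbitrarily close to one in the first case, and a factor tending to two in the second.

We do not claim that the exponent six or the ten spare neurons are optimal. In particular, we do not know whether a fixed number of spare neurons already gives a constant independent of $k$. Our results concern the regression metric, and the metric induced by cross-entropy is not treated.

## A Proofs

### Proof of Lemma 2.1

We replace $\|\cdot\|_*^2$ by a quadratic form whose kernel is homogeneous under dilations about $c$. The form is built from the cubic kernel of spline theory [5]. The Fourier transform in $\log|w-c|$ diagonalizes it, and the random cut then acts by shifting tensor degree.

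**Step 1: subtracting two neurons.** Complete the space of measures under $\|\cdot\|_*$, and put
$$Q(\mu,\mu')=\sum_nq_n\langle m_n(\mu),m_n(\mu')\rangle .$$
Then $|Q(\mu,\mu')|\le\|\mu\|_*\|\mu'\|_*$. For measures, $Q(\mu,\mu')=2^{-3/2}\iint|w-w'|^3d\mu\,d\mu'$.

For $b\perp c$, let $c_t$ be the great circle with $c_0=c$ and initial velocity $b$. We have $|\frac d{dt}c_t^{\otimes n}|=\sqrt n\,|b|$ and $\sum n|q_n|<\infty$. By dominated convergence, $(\delta_{c_t}-\delta_c)/t$ has a limit $\delta'_b$ as $t\to0$, and $\|\delta_b'\|_*\le C|b|$.

Given a measure $\mu$, write $\int(w-c)\,d\mu=\beta c+b$ with $b\perp c$, and set
$$J\mu=\big(m_0(\mu)+\tfrac32\beta\big)\delta_c+\delta'_b,\qquad \mathcal E(\mu)=Q(\mu-J\mu,\mu-J\mu).$$
We claim that
$$\tfrac57\inf_\nu\|\mu+\nu\|_*^2\le\mathcal E(\mu)\le C\|\mu\|_*^2, \tag{A.1}$$
with $\nu$ as in the lemma. The upper bound follows from $\|J\mu\|_*\le C(|m_0(\mu)|+|m_1(\mu)|)\le C\|\mu\|_*$.

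For the lower bound, the moments of $\mu-J\mu$ of orders zero and one are $m_0=-\frac32\beta$ and $m_1=-\frac12\beta c$. Together they contribute $\frac56m_0^2$ to $Q$ and $\frac76m_0^2$ to the squared norm. All higher moments contribute equally to both. Hence $\mathcal E(\mu)\ge\frac57\|\mu-J\mu\|_*^2$. Since $-J\mu$ is a limit of admissible measures $\nu$, (A.1) follows.

**Step 2: the kernel of $\mathcal E$.** The two-point approximations of $J\mu$ have masses $O(1/t)$ at distance $O(t)$, so $Q(J\mu,J\mu)=0$. Using $(c-w)\cdot c=|w-c|^2/2$,
$$2^{3/2}Q(\mu,J\mu)=m_0(\mu)\int|w-c|^3d\mu-3\int|w-c|\,(w-c)\cdot(\beta c+b)\,d\mu .$$
With $y=w-c$ and $y'=w'-c$, this gives
$$2^{3/2}\mathcal E(\mu)=\iint\Big(|y-y'|^3-|y|^3-|y'|^3+3(|y|+|y'|)\,y\cdot y'\Big)d\mu\,d\mu .$$
An atom at $c$ contributes nothing, and we omit it from the integrals below.

Write $y=e^r\omega$ with $|\omega|=1$. Then $|y-y'|^2=2e^{r+r'}(\cosh(r-r')-\omega\cdot\omega')$. The absolutely convergent binomial expansion yields
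$$\mathcal E(\mu)=\sum_{n\ge0}|q_n|\iint e^{3(r+r')/2}\kappa_n(r-r')(\omega\cdot\omega')^n\,d\mu\,d\mu,$$
where $\kappa_n(t)=(\cosh t)^{3/2-n}$ for $n\ge2$, and
$$\kappa_0(t)=(\cosh t)^{3/2}-2^{-1/2}\cosh\tfrac{3t}2,\qquad\kappa_1(t)=2^{1/2}\cosh\tfrac t2-(\cosh t)^{1/2}.$$
The growing terms in $\kappa_0$ and $\kappa_1$ cancel, so every $\kappa_n$ decays exponentially, together with its derivatives. Put
$$\lambda_n(\xi)=|q_n|\int\kappa_n(t)e^{-i\xi t}dt,\qquad Z_n(\mu,\xi)=\int e^{(3/2+i\xi)r}\omega^{\otimes n}d\mu .$$
Fourier inversion gives
$$\mathcal E(\mu)=\frac1{2\pi}\sum_{n\ge0}\int\lambda_n(\xi)\,|Z_n(\mu,\xi)|^2d\xi. \tag{A.2}$$

**Step 3: comparing the weights.** We show that
$$0<\lambda_n(\xi)\le C(1+j)^3\lambda_{n+j}(\xi)\qquad(n,j\ge0,\ \xi\in\mathbb R). \tag{A.3}$$
For $a>0$, the beta integral and the product formula for $\Gamma$ (see [8]) give
$$\int\frac{e^{-i\xi t}\,dt}{(\cosh t)^{a}}=\frac{2^{a-1}}{\Gamma(a)}\Big|\Gamma\Big(\frac{a+i\xi}2\Big)\Big|^2=\frac{2^{a-1}\Gamma(a/2)^2}{\Gamma(a)}\prod_{l\ge0}\Big(1+\frac{\xi^2}{(a+2l)^2}\Big)^{-1}.$$
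The factor in front of the product is $\asymp a^{-1/2}$ for $a\ge\frac12$. This covers $n\ge2$. For $n=0,1$, differentiation shows that
$$\tfrac94\kappa_0-\kappa_0''=\tfrac34\kappa_2,\qquad\tfrac14\kappa_1-\kappa_1''=\tfrac14\kappa_3 .$$
Taking Fourier transforms, we find for all $n\ge0$ that $\lambda_n(0)\asymp(n+1)^{-3}$ and
$$\frac{\lambda_n(\xi)}{\lambda_n(0)}=\prod_{l\ge0}\Big(1+\frac{\xi^2}{(n-\frac32+2l)^2}\Big)^{-1}.$$
For $n=0,1,2$, the numbers $|n-\frac32+2l|$ in increasing order are
$$(\tfrac12,\tfrac32,\tfrac52,\tfrac92,\dots),\qquad(\tfrac12,\tfrac32,\tfrac72,\tfrac{11}2,\dots),\qquad(\tfrac12,\tfrac52,\tfrac92,\tfrac{13}2,\dots).$$
These lists are termwise nondecreasing in $n$, and this clearly continues for $n\ge2$. So $\lambda_n(\xi)/\lambda_n(0)$ is nondecreasing in $n$, which proves (A.3).

**Step 4: averaging over the cut.** Let $\gamma_j$ be the squared coefficients of $\phi(\cdot/\tau)$ in the orthonormal Hermite basis. For unit vectors $\omega,\omega'$,
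$$\mathbb E\,\phi(g\cdot\omega/\tau)\,\phi(g\cdot\omega'/\tau)=\sum_j\gamma_j(\omega\cdot\omega')^j .$$
Consequently $\mathbb E|Z_n(\phi_{g,c}\rho,\xi)|^2=\sum_j\gamma_j|Z_{n+j}(\rho,\xi)|^2$. Moreover $\sum\gamma_j\le1$ and, for $G\sim N(0,1)$,
$$\sum_jj(j-1)(j-2)\gamma_j=\tau^{-6}\,\mathbb E\,\phi'''(G/\tau)^2\le C\tau^{-5}.$$
By (A.2) and (A.3),
$$\mathbb E\,\mathcal E(\phi_{g,c}\rho)\le C\sum_j(1+j)^3\gamma_j\;\mathcal E(\rho)\le C\tau^{-5}\mathcal E(\rho).$$
Applying (A.1) to both sides completes the proof. ∎

### Proof of Corollary 2.1

We may assume $\rho\ne0$. Then $\|\rho\|_*>0$, since moments determine a measure on $S$. Let $V$ be the $2m$ points on the given lines, and take $\tau=B^2/(37m^2)$. For $c\in V$, define
$$A(c)=\inf_\nu\|\phi_{g,c}\rho+\nu\|_*,\qquad e(c)=\#\{w\in V\setminus\{c\}:|g\cdot(w-c)|<\tau|w-c|\}.$$
We have $\mathbb E\,e(c)\le2m\tau$. By Lemma 2.1 and Markov's inequality, there is a $g$ for which the numbers $g\cdot c$, $c\in V$, are distinct and
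$$\sum_{c\in V}e(c)\le12m^2\tau,\qquad\sum_{c\in V}A(c)\le Cm\tau^{-5/2}\|\rho\|_* .$$

Order the lines as $\{\pm c_1\},\dots,\{\pm c_m\}$ with $g\cdot c_1>\dots>g\cdot c_m>0$. Divide $1,\dots,m$ into consecutive blocks of size $B$, leaving fewer than $B$ indices at the end. In each block, choose an index $i$ for which both $e(c_i)$ and $A(c_i)$ are at most three times their block averages. Let $I$ consist of these indices together with $0$ and $m$. Property 1 holds. The chosen indices satisfy
$$e(c_i)\le\frac{36m^2\tau}B<B,\qquad\sum_iA(c_i)\le C\frac mB\tau^{-5/2}\|\rho\|_*\le C\Big(\frac mB\Big)^6\|\rho\|_* .$$

For $i\in I\setminus\{0,m\}$, take an admissible $\nu$ such that $\zeta_i=\phi_{g,c_i}\rho+\nu$ has norm at most $A(c_i)+\|\rho\|_*$. This measure agrees with the restriction of $\rho$ to $\{c_1,\dots,c_i\}$ outside a set of at most $e(c_i)+2\le B+1$ points. Let $\rho_i$ be the sum of $\zeta_i$ and its image under $w\mapsto-w$. Property 2 follows because $\rho$ is even. Property 3 follows from $\|\rho_i\|_*\le2\|\zeta_i\|_*$, the bound $|I|\le m/B+2$, and (2.1). ∎

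### Proof of Proposition 3.1

Both lower bounds were noted after Definition 2. Since $f_{t\theta}=t^{L+1}f_\theta$, the ray from $0$ to $\theta$ has length $\|f_\theta\|$.

At width $2k$, use two blocks of width $k$ with no weights between them. The hidden weights of a block can be changed at no cost while its output weights are zero. Load the hidden weights of $\theta'$ into the second block and interpolate the output weights, at cost $\|f_\theta-f_{\theta'}\|$. Transfer $\theta'$ to the first block in the same way, now at no cost, and erase the second block. ∎

### Proof of Theorem 4.1

Write $\mu=\mu_\theta$, $\mu'=\mu_{\theta'}$, $\rho=\mu'-\mu$ and $K=k+s$. By orthogonality of the even and odd parts, both $\|F\rho\|$ and $|v_\theta-v_{\theta'}|$ are at most $\|f_\theta-f_{\theta'}\|$.

**Step 1: a chain of measures.** We construct even measures $\mu=\nu_0,\dots,\nu_n=\mu'$ such that any two consecutive ones together occupy at most $K-3$ lines, and
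$$\sum_l\|F(\nu_l-\nu_{l-1})\|\le C(k/s)^6\|F\rho\|. \tag{A.4}$$
Let $m\le2k$ be the number of lines occupied by $\mu$ or $\mu'$. Put $B=\lfloor s/5\rfloor-1$, so that $B\ge\max\{1,s/14\}$ and $5B+5\le s$. If $m\le B$, the chain $\mu,\mu'$ suffices. Otherwise apply Corollary 2.1 to these $m$ lines.

Among the first $i$ lines, let $\Delta(i)$ be the number occupied by $\mu'$ minus the number occupied by $\mu$. As in the cycle lemma [6], start from an index $i_*\in I$ maximizing $\Delta$ on $I$. The chain consists of
$$\mu+\rho_i-\rho_{i_*}\quad(i\in I,\ i\ge i_*),\qquad\text{followed by}\qquad\mu'+\rho_i-\rho_{i_*}\quad(i\in I,\ i\le i_*),$$
each list in increasing order of $i$. It starts at $\mu$ and ends at $\mu'$, and the last term of the first list equals the first term of the second. Property 3 gives (A.4).

To count lines, first replace every $\rho_i$ by $\rho_{\le i}$. A term of the first list then equals $\mu'$ on lines $i_*+1,\dots,i$ and $\mu$ elsewhere. A term of the second equals $\mu$ on lines $i+1,\dots,i_*$ and $\mu'$ elsewhere. Either occupies at most $k+\Delta(i)-\Delta(i_*)\le k$ lines.

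The term with the next index $i'$ differs from it on at most $2B-1$ lines. Restoring $\rho_i,\rho_{i'},\rho_{i_*}$ affects at most $3(B+1)$ further lines. The total is at most $k+5B+2\le K-3$.

**Step 2: realizing the even part.** We use the first $K-2$ units. The following moves leave the even part of the function unchanged:

- rescaling a unit;
- moving $w_j$ while $a_j=0$, or moving $a_j$ while $w_j=0$;
- transferring output weight between units with $w_j=\pm w_l$.

Suppose that the measure occupies at most $K-3$ lines. After normalizing the units and merging those on a common line, some unit has output weight zero. The content of any other unit can be transferred to it, with either sign of the incoming vector. Repeating this realizes every permutation and every choice of signs; this is the spare-neuron device of [4, 17]. Thus any two parameters with that measure are joined by a path on which the even part is constant.

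To pass from $\nu_{l-1}$ to $\nu_l$, place one unit on each line that either occupies, and interpolate the output weights. Concatenating gives a piecewise $C^1$ path $(\vartheta_t)_{0\le t\le1}$ from $\theta$ to $\theta'$. The length of its even part is the left side of (A.4).

**Step 3: correcting the odd part.** Let the last two units compute
$$\sigma(z_t\cdot x)-\sigma(-z_t\cdot x)=z_t\cdot x,\qquad z_t=(1-t)v_\theta+tv_{\theta'}-v_{\vartheta_t}.$$
Since $z_0=z_1=0$, their output weights can be switched on at the start and off at the end at no cost. The even part is unchanged, and the odd part now traverses a segment of length $|v_\theta-v_{\theta'}|$. Adding this to (A.4) proves the theorem. ∎

### Proof of Theorem 4.2

The *hyperplanes of a network* are the sets $w^\perp$, where $w$ ranges over its nonzero first-layer weight vectors.

**Lemma A.1 (Rows and Columns).** *Fix an architecture with $K$ first-layer units, and let $h=f_\theta=f_{\theta'}$ in $L^2$. Let $\mathcal A$ and $\mathcal B$ be disjoint families, each of size $M$, consisting of hyperplanes of $\theta$ and of $\theta'$ respectively. Let $T$ be a finite set of points, each lying on exactly one member of each family. Suppose that:*

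*(i) every other linear hyperplane contains at most $24$ points of $T$;*

*(ii) whenever $R$ members of each family are selected, more than $48M$ points of $T$ lie on two selected hyperplanes;*

*(iii) for every open ball $O$ centered at a point of $T$, the networks whose hyperplanes all miss $O$ are at distance bounded away from zero from $h$.*

*If $K\le2(M-R)$, then the Fisher-Rao distance between $\theta$ and $\theta'$ is positive.*

*Proof.* In the compact space of linear hyperplanes, choose disjoint open neighborhoods $U_\Pi$ of the members $\Pi\in\mathcal A\cup\mathcal B$. Take them so small that no hyperplane in $\overline{U_\Pi}$ contains a point of $T\setminus\Pi$. By compactness and (i), there are small balls $O_y$, $y\in T$, with two properties. A hyperplane in $U_\Pi$ meets $O_y$ only if $y\in\Pi$. A hyperplane outside all the $U_\Pi$ meets at most $24$ balls.

Suppose that the distance is zero. By (iii), there is a path along which every ball is always met by a hyperplane of the current network. Call $\Pi$ *held* at a given time if one of these hyperplanes lies in $U_\Pi$. This is an open condition on the time.

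At no time can each family have $R$ members that are not held. Otherwise, by (ii), more than $48M$ balls would have to be met by hyperplanes outside all the $U_\Pi$, and these meet at most $24K\le48M$ balls.

So $[0,1]$ is covered by two open sets: the times when more than $M-R$ members of $\mathcal A$ are held, and the corresponding times for $\mathcal B$. The first contains $0$ and the second contains $1$, so they intersect. At a common time, $K>2(M-R)$, a contradiction. ∎

It suffices to satisfy the hypotheses with $M=k-O(1)$ and $R=O(\sqrt k)$. We begin with the simpler case.

**Part (b).** Let $M=k-2$. Choose points $(a_i,\psi_i)$ and $(b_j,\chi_j)$, $1\le i,j\le M$, as small generic perturbations of $(i,i^2)$ and $(j,j^2)$. Let $\psi$ and $\chi$ be convex piecewise linear functions through these points, with kinks exactly at the $a_i$ and the $b_j$ respectively. Take
$$X=(x,y,z,1),\qquad(x,y)\sim N(0,I_2),\qquad z=\psi(x)-\chi(y).$$
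The functions $\psi(x)$ and $z+\chi(y)$ agree almost surely. Each is computed by $M$ units for its kinks and two for its affine part. Let $\mathcal A$ consist of the planes $x=a_i$ and $\mathcal B$ of the planes $y=b_j$, in homogeneous coordinates. Let $T=\{(a_i,b_j,\psi_i-\chi_j,1)\}_{i,j}$.

By strict convexity, three points of $T$ with the same $i$ span the plane $x=a_i$. So any other plane contains at most two points with a given $i$, and likewise at most two with a given $j$. By genericity it contains no four points with distinct $i$'s and distinct $j$'s, since such points can be perturbed independently. A maximal collection of this kind has at most three points, and every point of $T$ on the plane shares an index with one of them. The plane thus contains at most $12$ points, which proves (i).

Condition (ii) holds with $R=\lceil7\sqrt M\rceil$.

For (iii), a network whose hyperplanes miss $O$ is linear on $O$. On the support of $X$ in $O$, it is an affine function of $(x,y)$ plus $\alpha(\psi(x)-\chi(y))$. These functions form a finite-dimensional, hence closed, space. It does not contain $\psi(x)$, because the kink of $\psi$ requires $\alpha=1$ and that of $\chi$ requires $\alpha=0$.

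**Part (a): the function.** Call $y_0$ a *corner* of a piecewise linear function $H$ if $u\mapsto H(y_0+u)-H(y_0-u)$ is not linear near $0$. The functions with no corner at $y_0$ form a vector space, which contains all networks with one hidden layer.

Consider the pyramid
$$\Psi(x,y)=\sigma\big(1-\max\{x+y,\ y-2x,\ x-2y\}\big).$$
It has corners at $(0,0)$, $(1,0)$, $(0,1)$ and $(-1,-1)$, since three creases leave each point and no two are opposite. The corners of the four reflections $\Psi(\pm x,\pm y)$ cover $\{-1,0,1\}^2$. A generic linear combination $H$ of these reflections therefore has a corner at all nine points. It vanishes outside $[-1,1]^2$.

Let $n=\lfloor k/6\rfloor-1$ and $r=\lceil70\sqrt n\rceil$. For large $n$ there is a bipartite graph $E\subset[n]\times[n]$ with degrees at most $n/4$, in which any $r$ left and $r$ right vertices span at least $r^2/16$ edges. Indeed, by Chernoff's bounds, a random graph of density $1/8$ fails with probability at most $2ne^{-n/24}+n^{2r}e^{-r^2/64}$.

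Choose generic increasing sequences $a_i>1$ and $b_j>1$ with gaps larger than $2$, and set
$$h_0(x,y)=\sum_{(i,j)\in E}H(x-a_i,y-b_j),\qquad h(x,y,z)=|z|\,h_0(|x/z|,|y/z|).$$

**The two networks.** For $|x|\le1$,
$$\Psi(x,y)=2\sigma(y-\ell_1(x))-3\sigma(y-\ell_2(x))+\sigma(y-\ell_3(x)).$$
Here each $\ell_e$ is affine on $[-1,0]$ and on $[0,1]$, with $\ell_e(-1)=-1$, $\ell_e(1)=0$ and $(\ell_1,\ell_2,\ell_3)(0)=(-\frac12,0,1)$.

Split $E$ into at most $n/4$ classes, in each of which every $i$ occurs at most once. Fix a class and signs $\epsilon,\epsilon'$. For each edge $(i,j)$ of the class, define
$$\Lambda_e(x)=\epsilon'b_j+\ell_e(\epsilon(x-a_i))\quad\text{on }[a_i-1,a_i+1].$$
Extend $\Lambda_e$ affinely across the gaps and by constants beyond the two ends. Outside the chosen intervals, the three functions $\Lambda_e$ coincide. As $2-3+1=0$, the sum of $\Psi(\epsilon(x-a_i),\epsilon'(y-b_j))$ over the class equals
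$$2\sigma(\epsilon'y-\Lambda_1(x))-3\sigma(\epsilon'y-\Lambda_2(x))+\sigma(\epsilon'y-\Lambda_3(x)).$$

Thus $h_0$ is a combination of at most $3n$ terms $\sigma(\pm y-\Lambda(x))$. Since $h_0$ vanishes for $y\le0$, we have $h_0(x,|y|)=h_0(x,y)+h_0(x,-y)$. So $h$ is a combination of at most $6n$ terms $\sigma(\pm y-|z|\Lambda(|x/z|))$.

Each $|z|\Lambda(|x/z|)$ is a combination of $|z|$ and the functions
$$\sigma(|x|-a|z|)=\tfrac12|x+az|+\tfrac12|x-az|-a|z|,\qquad a\in\{a_i-1,a_i,a_i+1:\ i\le n\}.$$
Hence $h$ is computed by a network $\theta$ of width $k$ whose first layer consists of the $6n$ units $\sigma(x\pm az)$ and the six units $\sigma(\pm x),\sigma(\pm y),\sigma(\pm z)$. Since $\Psi(x,y)=\Psi(y,x)$, the same construction gives a network $\theta'$ using the units $\sigma(y\pm bz)$ instead, with $b\in\{b_j-1,b_j,b_j+1:\ j\le n\}$.

**The hypotheses.** Take $M=6n$, $\mathcal A=\{x=\pm az\}$ and $\mathcal B=\{y=\pm bz\}$, with $a,b$ as above. Let
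$$T=\big\{(\pm(a_i+e),\pm(b_j+e'),1):\ (i,j)\in E,\ e,e'\in\{-1,0,1\}\big\},$$
with independent signs. Every point of $T$ is a corner of $h$.

Any other hyperplane that meets $T$ cuts the plane $z=1$ in an oblique line. This line contains at most six points with a given $i$, and at most six with a given $j$. By genericity it contains no three points with distinct $i$'s and distinct $j$'s. As in part (b), it contains at most $24$ points, which proves (i).

For (ii), take $R=6r$. The selected hyperplanes involve at least $r$ indices on each side. Every edge between those indices supplies a point, and $r^2/16>288n=48M$.

For (iii), fix any finite width for the second layer. If the first-layer hyperplanes miss $O$, the network equals $\sum_l\alpha_l\sigma(u_l\cdot\mathbf x)$ for $\mathbf x\in O$, with a fixed number of terms and $|u_l|=1$. Suppose that a sequence of such networks converges to $h$ in $L^2(O)$. Pass to a subsequence on which every $u_l$ converges, and let $n_1^\perp,\dots,n_q^\perp$ be the distinct limiting hyperplanes.

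On any compact subset of $O$ avoiding these hyperplanes, the networks eventually belong to the finite-dimensional space of functions
$$v_0\cdot\mathbf x+\sum_{i=1}^q\mathbf 1\{n_i\cdot\mathbf x>0\}\,v_i\cdot\mathbf x .$$
Therefore so does $h$. A compact set with interior points in every cell of $O$ determines such a function on all those cells. So $h$ has this form almost everywhere on $O$.

Continuity of $h$ forces $v_i$ to be parallel to $n_i$ whenever $n_i^\perp$ meets $O$. Thus $h$ agrees on $O$ with a network having one hidden layer, and has no corner there. This contradiction proves (iii), and Lemma A.1 completes the proof. ∎
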